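# Weighted Balanced Integral Submodular Flows and the Closest Vector Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A submodular flow of minimum spread can be found in strongly polynomial time if the edges are weighted, and also if the flow has to be integral. This paper determines what happens when the two requirements are combined. On graphs with $m$ edges, the problem is NP-hard to approximate within $m^{1-\varepsilon}$, while a factor $\mathcal O(m)$ is not NP-hard unless NP = coNP. For every fixed $a\ge1$, approximation within $\mathcal O(m^a)$ is polynomially equivalent to the same approximation of the Closest Vector Problem in the maximum norm. The factor $2^{\mathcal O(m\log\log m/\log m)}$ is achieved in polynomial time. For ordinary network flows, the equivalence holds for all factors and the threshold of NP-hardness drops from $m$ to $\sqrt m$.

## 1 Introduction

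In balanced optimization, a solution is judged by the gap between its largest and its smallest component. The subject goes back to Martello, Pulleyblank, Toth and de Werra [13]. Balanced network flows were studied by Scutellà [23] and, with weights, by Klinz and Scutellà [11]. Jüttner and Szabó [10] extended this work to submodular flows. They gave strongly polynomial algorithms for the basic problem, for its weighted version and for its unweighted integral version. Frank and Murota [5] treated a lexicographic notion of fairness for integral submodular flows.

This paper asks about the remaining case, in which the flow is integral and the spread is weighted. It arises when indivisible units are distributed and a unit puts different loads on different edges. We know of no earlier result on it. Once the interval containing the weighted values is fixed, a single submodular flow computation settles the matter, so only two numbers have to be chosen. Nevertheless, the problem turns out to be a lattice problem in dimension $m$, where $m$ is the number of edges.

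Section 3 shows that approximation within $m^{1-\varepsilon}$ is NP-hard, even with weights at most $m$. It then presents the main algorithm, which turns a $\gamma$-approximation for the Closest Vector Problem (CVP) into a $(16m+2\gamma+4)$-approximation for the flow problem. Because the losses $m$ and $\gamma$ are added rather than multiplied, it follows that the exponent $1$ in the hardness result is optimal unless NP = coNP. Section 4 gives a reduction in the opposite direction, using network flows only. Thus, from the linear factor on, the flow problem and CVP have the same polynomial approximation factors up to a constant. Section 5 gives a polynomial time algorithm whose factor is of the form $2^{\mathcal O(m\log\log m/\log m)}$ known for CVP.

Several ingredients have precedents. Integral flow problems with prescribed groups of equal or almost equal edges were shown to be hard by Sahni [20] and by Haese, Heller and Krumke [8]. In our hardness proof such groups are created by the weights. The connection between lattice problems and simultaneous Diophantine approximation was developed by Lagarias [12], Paz and Schnorr [18], Martin [14] and VanLandingham [24], and Section 4 builds on it. By the results of Aharonov and Regev [1] and Peikert [19], lattice hardness alone cannot give an exponent above $1/2$ unless NP = coNP. The geometric subdivision in Section 3.2 is a one-dimensional form of the covering of Eisenbrand, Hähnle and Niemeier [3].

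## 2 Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ edges. Parallel edges are allowed.

**Definition 2.1.** For $x\in\mathbb R^A$ and $X\subseteq V$, write $\varrho_x(X)$ and $\delta_x(X)$ for the sum of $x$ over the edges entering and leaving $X$, and put $\partial_x(X):=\varrho_x(X)-\delta_x(X)$. Given a submodular function $b:2^V\to\mathbb Z$, we call $x$ a *submodular flow* if $\partial_x(X)\le b(X)$ for all $X$. It is *$(l,u)$-bounded* if $l\le x\le u$.

If $b$ is modular and $b(\emptyset)=b(V)=0$, the conditions say that $\partial_x(v)=b(v)$ at every node. We then speak of a *network flow*.

The function $b$ is given by an evaluation oracle and an upper bound on $|b|$, whose binary length is part of the input size. In statements about NP and coNP, we assume that $b$ can be evaluated in polynomial time.

**Theorem 2.2** (Edmonds and Giles [2], Frank [4]). *Let $l\le u$ be rational vectors. An $(l,u)$-bounded submodular flow exists exactly when*
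$$\varrho_l(X)-\delta_u(X)\le b(X)\qquad\forall X\subseteq V. \tag{1}$$
*Either such a flow or a set violating (1) can be found in polynomial time. If $l$ and $u$ are integral, the flow can be chosen integral.*

Throughout, $\|\cdot\|$ is the maximum norm or the corresponding operator norm.

**Definition 2.3.** An instance of *CVP in dimension $k$* is a lattice $L\subseteq\mathbb Q^k$, given by a basis, and a target $t\in\mathbb Q^k$. Let $\operatorname{dist}(t,L):=\min_{v\in L}\|v-t\|$. A *$\gamma$-oracle* returns a point $v\in L$ with $\|v-t\|\le\gamma\operatorname{dist}(t,L)$.

Approximation factors are taken to be positive integers computable in polynomial time. A lattice can be completed to full rank by very long vectors orthogonal to it, without creating new points within any prescribed distance of $t$. Hence we may assume full rank whenever convenient.

**Theorem 2.4** (Micciancio and Voulgaris [17]). *A $\gamma$-oracle with $\gamma=2^{\mathcal O(k\log\log k/\log k)}$ can be implemented in deterministic polynomial time.*

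This result is stated for the Euclidean norm, but the factor $\sqrt k$ between the norms does not affect the bound.

**Theorem 2.5** (Peikert [19]). *There are a constant $C$ and a polynomial time verifier with the following properties for $k\ge2$. If $\operatorname{dist}(t,L)>C\sqrt{k\log k}$, it accepts some certificate of polynomial size. If $\operatorname{dist}(t,L)\le1$, it accepts none.*

**Theorem 2.6** (Hair and Sahai [9], Goldreich et al. [6]). *For every fixed $0<\varepsilon<1/2$, approximating CVP within $k^{1/2-\varepsilon}$ is NP-hard under deterministic Turing reductions.*

The recent preprint [9, Theorem 1.4] proves this for the shortest vector problem, and the reduction of [6] preserves the dimension and the factor. Theorem 2.6 is used only for the hardness part of Corollary 4.3.

We also use two standard facts from [22]. The integer solutions of a rational linear system form either the empty set or a translate of a lattice, computable in polynomial time. Moreover, if a rational polyhedron contains an integer point, it contains one whose size is polynomial in the dimension and in the largest size of a defining inequality.

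## 3 Weighted Balanced Integral Submodular Flows

**Definition 3.1** ([10]). For positive weights $c$, the *weighted spread* of $x\in\mathbb R^A$ is
$$\sigma_c(x):=\max_{e\in A}c(e)x(e)-\min_{e\in A}c(e)x(e).$$

**Problem 3.2.** Given $G$, $b$ and $c:A\to\mathbb Z_{>0}$, find an integral submodular flow attaining
$$\sigma_I^*:=\min\{\sigma_c(x):x\in\mathbb Z^A\text{ is a submodular flow}\}.$$

Rational weights can be scaled to integers. We assume that a submodular flow exists, so an integral one exists as well. A *$\varphi$-approximation* is an integral submodular flow $x$ with $\sigma_c(x)\le\varphi\sigma_I^*$. This section proves the following two theorems.

**Theorem 3.3.** *For every fixed $0<\varepsilon\le1/2$, it is NP-hard to distinguish $\sigma_I^*\le1$ from $\sigma_I^*>m^{1-\varepsilon}$. This holds even if $G$ is a star with parallel edges and all weights are at most $m$.*

**Theorem 3.4.** *With a $\gamma$-oracle in dimension $m$, a $(16m+2\gamma+4)$-approximation can be found in time polynomial in $\gamma$ and the input size.*

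### 3.1 Hardness Below the Linear Factor

*Proof of Theorem 3.3.* We reduce from positive one-in-three satisfiability, which is NP-complete [21]. Given three-element sets $C_1,\dots,C_t\subseteq\{1,\dots,s\}$, one has to decide whether the following system is solvable:
$$\xi\in\{0,1\}^s,\qquad \sum_{i\in C_j}\xi_i=1\quad(j=1,\dots,t). \tag{2}$$
Let $K:=(5(s+3t))^{\lceil1/\varepsilon\rceil}$. By the prime number theorem, for all sufficiently large instances $[K,2K]$ contains distinct primes $p_0,\dots,p_s$. Since $K$ is polynomially bounded, they can be found by trial division.

The graph has a centre $o$ and leaves $v_1,\dots,v_s,u_1,\dots,u_t$. An *$i$-bundle* at a leaf consists of $p_i$ edges of weight $p_i$ from $o$ to the leaf, together with $p_0$ edges of weight $p_0$ in the opposite direction. The leaf $v_i$ gets one $i$-bundle. The leaf $u_j$ gets an $i$-bundle for each $i\in C_j$. All weights are at most $m$, and
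$$m\le4K(s+3t)<K^{1+\varepsilon},$$
so $m^{1-\varepsilon}<K$. Define
$$b(X):=\begin{cases}|X|&\text{if }o\notin X,\\-|\{j:u_j\notin X\}|&\text{if }o\in X.\end{cases}$$
This is a sum of one term per leaf $v$, depending only on $X\cap\{o,v\}$. The term is $0$ on $\emptyset$ and on $\{o,v\}$, it is $1$ on $\{v\}$, and it is $0$ or $-1$ on $\{o\}$. Hence $b$ is submodular. The submodular flows are exactly the vectors with
$$0\le\partial_x(v_i)\le1,\qquad\partial_x(u_j)=1\qquad\text{for all }i,j. \tag{3}$$

Suppose that $\xi$ solves (2). By the Chinese remainder theorem, there is an integer $\kappa$ with $\kappa\equiv0\pmod{p_0}$ and $\kappa\equiv-\xi_i\pmod{p_i}$ for $i\ge1$. Put $\kappa/p_0$ on the edges of weight $p_0$ and $(\kappa+\xi_i)/p_i$ on those of weight $p_i$. Each $i$-bundle brings a net amount of $\xi_i$ to its leaf, so (3) holds. Every weighted value is $\kappa$ or $\kappa+1$, hence $\sigma_I^*\le1$.

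Conversely, let $x$ be an integral submodular flow with $\sigma_c(x)<K$. Since $p_i\ge K$, all edges of weight $p_i$ carry the same value $z_i$. Thus every $i$-bundle brings the same integer $\xi_i:=p_iz_i-p_0z_0$ to its leaf. By (3), this vector $\xi$ solves (2). ∎

The use of many distinct weights is necessary. With a fixed number of them, it suffices to choose an integral lower and upper bound for each weight class subject to (1). This is an integer program in fixed dimension with a polynomial separation routine, which can be solved in polynomial time [7, Section 6.7].

### 3.2 Levels and Their Subdivision

Fix an edge $e_0$. The *level* and the *deviation* of $x\in\mathbb R^A$ are
$$\kappa(x):=c(e_0)x(e_0),\qquad d(x):=\max_{e\in A}|c(e)x(e)-\kappa(x)|.$$
Clearly $d(x)\le\sigma_c(x)\le2d(x)$.

Apply the size bound of Section 2 first to the polyhedron of submodular flows, and then to its part where $\sigma_c\le\sigma_I^*$. This gives a computable integer $U$ of polynomial length such that $\sigma_I^*\le U$ and some optimal solution has $|\kappa(x)|\le U$.

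For a rational $\tau>0$, a *$\tau$-solution* is an integral submodular flow with $\sigma_c(x)\le\tau$ and $|\kappa(x)|\le U$. One exists if and only if $\sigma_I^*\le\tau$. A *$\varphi$-test* takes $\tau$ as input. It either returns an integral submodular flow of weighted spread at most $\varphi\tau$, or correctly reports that there is no $\tau$-solution.

**Claim 3.5.** *A $\varphi$-approximation can be found with polynomially many $\varphi$-tests.*

*Proof.* First test $\tau=1/(2\varphi)$. A returned flow has spread $0$, because its spread is an integer. Otherwise $\sigma_I^*>0$. Since the test succeeds at $U$, binary search finds an integer $\tau\ge1$ at which it succeeds and for which $\sigma_I^*>\tau-1$. Then $\tau\le\sigma_I^*$. ∎

From now on $\tau$ is fixed. Let
$$\tilde c:=1/c,\qquad w(X):=\varrho_{\tilde c}(X)+\delta_{\tilde c}(X).$$
Since $|x(e)-\kappa(x)\tilde c(e)|\le d(x)\tilde c(e)$, every vector $x$ satisfies
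$$|\partial_x(X)-\kappa(x)\partial_{\tilde c}(X)|\le d(x)\,w(X). \tag{4}$$
Define
$$g_X(\kappa):=b(X)+\tau w(X)-\kappa\,\partial_{\tilde c}(X),\qquad I:=\{\kappa\in\mathbb R:g_X(\kappa)\ge0\ \ \forall X\subseteq V\}.$$
The set $I$ is an interval. By Theorem 2.2, $\kappa\in I$ exactly when some real submodular flow $y$ has $|c(e)y(e)-\kappa|\le\tau$ on every edge. In particular, the level of every $\tau$-solution is an integer in $I\cap[-U,U]$.

Let $\alpha$ and $\beta$ be the smallest and the largest such integer. They can be found by binary search. Indeed, if $\kappa\notin I$, then Theorem 2.2 provides a set with $g_X(\kappa)<0$. The sign of $\partial_{\tilde c}(X)$ shows on which side of $\kappa$ the interval lies, or that it is empty. If there is no such integer, the test ends with a negative answer.

A single level $\kappa$ can be *checked directly* by applying Theorem 2.2 to the bounds $\lceil(\kappa-\tau)\tilde c\rceil$ and $\lfloor(\kappa+\tau)\tilde c\rfloor$. If there is a flow between them, we obtain an integral one of spread at most $2\tau$. Otherwise no $\tau$-solution has level $\kappa$. We check the levels $\alpha$, $\alpha+1$ and $\beta$ in this way. It remains to treat the case $\beta-\alpha\ge3$.

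**Claim 3.6.** *The interval $[\alpha+1,\beta-1]$ can be covered by $\mathcal O(\gamma\log U)$ intervals $J=[\mu-r,\mu+r]$ with $r>0$ and*
$$[\mu-(2\gamma+1)r,\ \mu+(2\gamma+1)r]\subseteq I. \tag{5}$$

*Proof.* For each integer $i\ge0$ with $2^i<(\beta-\alpha)/2$, cut
$$\bigl[\alpha+2^i,\ \min\{\alpha+2^{i+1},(\alpha+\beta)/2\}\bigr]$$
into $\gamma$ equal parts. Each part has $r\le2^i/(2\gamma)$, and therefore
$$\beta-\mu\ge\mu-\alpha\ge2^i+r\ge(2\gamma+1)r.$$
These parts cover the left half of the interval, and their mirror images cover the right half. ∎

### 3.3 Algorithm for a Single Interval

Fix an interval $J$ from Claim 3.6 and let
$$D_J(x):=\max\left\{\frac{|\kappa(x)-\mu|}{r},\ \frac{d(x)}{\tau}\right\}.$$
Every $\tau$-solution with level in $J$ has $D_J(x)\le1$. The linear map
$$\Phi(x):=\left(\frac{\kappa(x)}r,\ \left(\frac{c(e)x(e)-\kappa(x)}{\tau}\right)_{e\ne e_0}\right) \tag{6}$$
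is invertible, and $D_J(x)=\|\Phi(x)-(\mu/r,0,\dots,0)\|$. Thus minimizing $D_J$ over the integer solutions of a linear system is an instance of CVP in dimension $m$.

The point $z$ returned by the oracle need not be a submodular flow. Call an edge *heavy* if $c(e)>8m\tau$, and *light* otherwise. Algorithm 1 tries to repair $z$ on the light edges, using the bounds
$$\begin{aligned}
l(e)&:=u(e):=z(e)&&\text{if $e$ is heavy},\\
l(e)&:=\left\lfloor\frac{\kappa(z)-(\gamma+2)\tau}{c(e)}\right\rfloor,\quad
u(e):=\left\lceil\frac{\kappa(z)+(\gamma+2)\tau}{c(e)}\right\rceil&&\text{if $e$ is light}.
\end{aligned} \tag{7}$$
If the repair fails, we obtain a violated inequality. An inequality cannot be passed to the oracle, but an equation can. The key fact is that all $\tau$-solutions with level in $J$ send the same, computable, amount across the violated cut.

**Algorithm 1: Search in the interval $J$**

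1. Let $\Lambda:=\mathbb Z^A$.
2. If $\Lambda=\emptyset$, return NONE.
3. Use the oracle to find $z\in\Lambda$ with $D_J(z)\le\gamma\min_{x\in\Lambda}D_J(x)$. If $D_J(z)>\gamma$, return NONE.
4. Define $l,u$ by (7). If an $(l,u)$-bounded submodular flow exists, return an integral one.
5. Let $X$ be a set violating (1), and let $h$ be an integer nearest to $\mu\,\partial_{\tilde c}(X)$.
6. If $h>b(X)$, return NONE.
7. Let $\Lambda:=\{x\in\Lambda:\partial_x(X)=h\}$ and go to line 2.

**Lemma 3.7.** *Whenever line 5 is executed, the following hold.*

1. *$\tau w(X)<1/4$.*
2. *$\partial_z(X)>b(X)$.*
3. *Every $\tau$-solution $x$ with $\kappa(x)\in J$ satisfies $\partial_x(X)=h$.*

*Proof.* Let $\kappa:=\kappa(z)$. By line 3, we have $d(z)\le\gamma\tau$ and $|\kappa-\mu|\le\gamma r$. Hence (5) gives
$$[\kappa-(\gamma+1)r,\ \kappa+(\gamma+1)r]\subseteq I. \tag{8}$$

Write $w(X)=w_H+w_L$, separating the contributions of the heavy and the light edges. Using $g_X(\kappa)\ge0$, the choice of $X$ and (7) in this order, we get
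$$\begin{aligned}
\kappa\,\partial_{\tilde c}(X)-\tau(w_H+w_L)&\le b(X)<\varrho_l(X)-\delta_u(X)\\
&\le\kappa\,\partial_{\tilde c}(X)+\gamma\tau w_H-(\gamma+2)\tau w_L.
\end{aligned}$$
This simplifies to $w_L<w_H$. Each heavy edge has $\tilde c(e)<1/(8m\tau)$, so $w_H\le1/(8\tau)$. The first statement follows.

Since $d(z)\le\gamma\tau$, we have $l\le z\le u$. Therefore
$$\partial_z(X)\ge\varrho_l(X)-\delta_u(X)>b(X),$$
which is the second statement.

Combining this with (4) gives $b(X)<\kappa\,\partial_{\tilde c}(X)+\gamma\tau w(X)$, that is,
$$g_X(\kappa)<(\gamma+1)\tau w(X).$$
On the other hand, $g_X$ is affine with slope $-\partial_{\tilde c}(X)$ and is nonnegative on the interval in (8). Thus
$$g_X(\kappa)\ge(\gamma+1)r\,|\partial_{\tilde c}(X)|.$$
The factor $\gamma+1$ cancels, and we obtain $r|\partial_{\tilde c}(X)|<\tau w(X)$.

Now let $x$ be a $\tau$-solution with $\kappa(x)\in J$. By (4) and the first statement,
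$$|\partial_x(X)-\mu\,\partial_{\tilde c}(X)|\le\tau w(X)+r|\partial_{\tilde c}(X)|<2\tau w(X)<\frac12.$$
As $\partial_x(X)$ is an integer, it equals $h$. ∎

**Lemma 3.8.** *Algorithm 1 makes at most $n$ oracle calls. If it returns NONE, then no $\tau$-solution has its level in $J$. Otherwise the returned flow has weighted spread at most $(16m+2\gamma+4)\tau$.*

*Proof.* By Lemma 3.7, the set $\Lambda$ always contains all $\tau$-solutions with level in $J$. Such a solution has $D_J(x)\le1$, and at line 6 it would give $h=\partial_x(X)\le b(X)$. This justifies the answer NONE in lines 2, 3 and 6.

In line 7 we have $h\le b(X)<\partial_z(X)$, so $z$ violates the new equation. If the new linear form is a combination of the earlier ones, it is constant on $\Lambda$, and $\Lambda$ becomes empty. The forms $x\mapsto\partial_x(X)$ span a space of dimension at most $n-1$. Hence line 3 is executed at most $n$ times.

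Finally, let $x$ be returned in line 4. Then $|c(e)x(e)-\kappa(z)|$ is at most $\gamma\tau$ on heavy edges. On light edges it is at most
$$(\gamma+2)\tau+c(e)\le(8m+\gamma+2)\tau.$$
The spread is at most twice this value. ∎

*Proof of Theorem 3.4.* Perform the three direct checks, and run Algorithm 1 on every interval of Claim 3.6. By Lemma 3.8, this is a $(16m+2\gamma+4)$-test with $\mathcal O(n\gamma\log U)$ oracle calls. All numbers involved have polynomial length. Now apply Claim 3.5. ∎

### 3.4 The Threshold of NP-Hardness

**Theorem 3.9.** *There is a factor $\varphi(m)=(16+o(1))m$ such that finding a $\varphi(m)$-approximation is not NP-hard, even under Turing reductions, unless* NP = coNP.

*Proof.* Let $\gamma:=\lceil C\sqrt{m\log m}\rceil$, with $C$ from Theorem 2.5, and let $\varphi:=16m+2\gamma+4$. Line 3 is needed only to supply either a point $z\in\Lambda$ with $D_J(z)\le\gamma$, or the information that $D_J>1$ on all of $\Lambda$.

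Replace this line by guessing and verifying either such a point or a certificate from Theorem 2.5. At least one of the two always exists. We obtain a nondeterministic polynomial time procedure that has a successful run on every instance, and every successful run outputs a $\varphi$-approximation.

Suppose that satisfiability can be decided in polynomial time using any subroutine for $\varphi$-approximation. An unsatisfiable formula is then certified by a rejecting computation, together with a successful run for each distinct subroutine call. Hence NP = coNP. ∎

## 4 Weighted Balanced Integral Network Flows

For network flows all constraints are equations, and the additive term $16m$ disappears. This special case is already as hard as CVP.

**Theorem 4.1.**

1. *One call to a $\gamma$-oracle in dimension $m-1$ gives a $2\gamma$-approximation for network flows.*
2. *One call to a $\varphi$-approximation algorithm for network flows with $2k+2$ edges gives a $3\varphi$-oracle in dimension $k$.*

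*Both reductions run in polynomial time.*

The second part uses the following approximation of a lattice, which goes back to Paz and Schnorr [18]; see also [14, 24]. We include a proof of the form needed here. Put $\theta:=101/99$.

**Lemma 4.2.** *For a lattice $L\subseteq\mathbb Q^k$ of full rank, one can compute in polynomial time a vector $a\in\mathbb Q^k$ and an invertible rational matrix $M$ such that*
$$ML=\mathbb Z^k+\mathbb Za,\qquad\|M\|\,\|M^{-1}\|\le\theta.$$

*Proof.* After scaling, $L=B^{-1}\mathbb Z^k$ for an integer matrix $B$. Unimodular row operations on $B$ do not change $L$, so we may take $B$ upper triangular. Let $S$ have ones immediately below the diagonal and zeros elsewhere. Choose a positive integer $T\ge100\|B^{-1}S\|$, and put
$$F:=TB+S,\qquad M:=F^{-1}B=\frac1T\left(\mathrm{Id}+\frac{B^{-1}S}{T}\right)^{-1}.$$
The choice of $T$ ensures invertibility and the norm bound.

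The first unit vector $\mathbf e_1$, followed by the first $k-1$ columns of $F$, forms an upper triangular integer matrix with unit diagonal. Hence $\mathbb Z^k=F\mathbb Z^k+\mathbb Z\mathbf e_1$. It follows that $ML=F^{-1}\mathbb Z^k=\mathbb Z^k+\mathbb Za$ for $a:=F^{-1}\mathbf e_1$. ∎

*Proof of Theorem 4.1.* The integral network flows form a translate of a lattice. So does their image under the integral linear map
$$x\mapsto\bigl(c(e)x(e)-\kappa(x)\bigr)_{e\ne e_0},$$
and the image of $x$ has norm $d(x)$. Applying the oracle and computing an integral preimage, we find a flow minimizing $d$ within the factor $\gamma$. The first statement follows from $d\le\sigma_c\le2d$.

For the second statement, Lemma 4.2 lets us assume that $L=\mathbb Z^k+\mathbb Za$, at the cost of a factor $\theta$. We may also assume that $a,t\in[0,1)^k$. Membership in $L$ can be tested in polynomial time, so let $t\notin L$. If $q$ is a common denominator of $a$ and $t$, then $\operatorname{dist}(t,L)\ge1/q$. Put
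$$R:=100q^2+1,\qquad\omega_i:=100-a_i+t_i/R\in[99,101].$$

The graph consists of $k+1$ disjoint directed cycles of length two.

- In cycle $i$, where $1\le i\le k$, both nodes have $b=0$ and both edges have weight $1/\omega_i$. The two edges carry a common value $x_i$.
- Cycle $0$ has an edge $e_0$ of weight $1$ and an edge $e_0'$ of weight $R/(R-1)$. The head of $e_0$ has $b=1$ and its tail has $b=-1$. Thus $x(e_0')=x(e_0)-1$.

We calculate with these rational weights, since scaling them to integers does not affect approximation factors. Write
$$x(e_0)=R+j,\qquad v_i:=x_i-(R+j)(100-a_i).$$
The integral flows correspond bijectively to the pairs $(j,v)$ with $j\in\mathbb Z$ and $v\in\mathbb Z^k+(R+j)a$. The level of the flow is $R+j$. The weighted values on $e_0'$ and on cycle $i$ differ from this level by
$$\frac{j}{100q^2}\qquad\text{and}\qquad\frac{v_i-t_i-jt_i/R}{\omega_i},$$
respectively. Let $\eta(x):=\max\{\|v-t\|,\ |j|/q^2\}$. Since $|jt_i/R|\le\eta(x)/100$, these formulas give
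$$\theta^{-1}\eta(x)\le100\,d(x)\le\theta\,\eta(x). \tag{9}$$

Every $v\in L$ occurs with some $0\le j<q$, and then $j/q^2<1/q\le\operatorname{dist}(t,L)$. Therefore the minimum of $\eta$ is $\operatorname{dist}(t,L)$, and (9) yields $100\,\sigma_I^*\le2\theta\operatorname{dist}(t,L)$. The lattice point $v$ belonging to a $\varphi$-approximation $x$ consequently satisfies
$$\|v-t\|\le\eta(x)\le100\,\theta\,\sigma_c(x)\le2\theta^2\varphi\operatorname{dist}(t,L).$$
The total factor is $2\theta^3\varphi<3\varphi$. ∎

**Corollary 4.3.** *For network flows, approximation within $m^{1/2-\varepsilon}$ is NP-hard under Turing reductions for every fixed $0<\varepsilon<1/2$. For a suitable factor $\mathcal O(\sqrt{m\log m})$, it is not NP-hard unless* NP = coNP.

*Proof.* For large $k$ we have $3(2k+2)^{1/2-\varepsilon}\le k^{1/2-\varepsilon/2}$, so the first statement follows from Theorems 4.1 and 2.6.

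For the second, take $\gamma$ as in the proof of Theorem 3.9, and consider the lattice from the first part of Theorem 4.1, scaled by $1/\tau$. There is either an integral flow with $d(x)\le\gamma\tau$, or a certificate that $d(x)>\tau$ for all integral flows. This is a nondeterministic $2\gamma$-test, and the argument of Theorem 3.9 applies. ∎

Theorem 3.4 and the second part of Theorem 4.1 together give the equivalence for general submodular flows.

**Theorem 4.4.** *For every fixed $a\ge1$, approximating Problem 3.2 within $\mathcal O(m^a)$ and approximating CVP in dimension $k$ within $\mathcal O(k^a)$ are equivalent under deterministic polynomial time Turing reductions.* ∎

## 5 Approximation in Polynomial Time

The number of intervals in Claim 3.6 grows with $\gamma$, so Theorem 3.4 does not run in polynomial time with the oracle of Theorem 2.4. The subdivision can be avoided by the following lemma, which meets the bound exactly in one coordinate. It is proved in Appendix A.

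**Lemma 5.1.** *Let $L\subseteq\mathbb Q^k$ have full rank and let $t\in\mathbb Q^k$. With a $\gamma$-oracle, in time polynomial in $\log\gamma$ and the input size, one can either conclude that $\operatorname{dist}(t,L)>1$ or find $v\in L$ with*
$$|v_1-t_1|\le1,\qquad\|v-t\|\le24k^4\gamma^6.$$

**Theorem 5.2.** *With a $\gamma$-oracle in dimension $m$, an $\mathcal O(m^5\gamma^6)$-approximation for Problem 3.2 can be found in time polynomial in $\log\gamma$ and the input size. In particular, a $2^{\mathcal O(m\log\log m/\log m)}$-approximation can be found in deterministic polynomial time.*

*Proof.* By Claim 3.5, it suffices to give a test. Compute $\alpha$ and $\beta$ as in Section 3.2. If $\alpha=\beta$, check this level directly. Otherwise let
$$\mu:=\frac{\alpha+\beta}2,\qquad r:=\frac{\beta-\alpha}2,\qquad\Gamma:=24m^4\gamma^6.$$
Apply Lemma 5.1 to the lattice $\Phi(\mathbb Z^A)$ from (6) and the target $(\mu/r,0,\dots,0)$. Either there is no $\tau$-solution, or we obtain $z\in\mathbb Z^A$ with $\kappa(z)\in[\alpha,\beta]$ and $d(z)\le\Gamma\tau$.

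Since $\kappa(z)\in I$, we can find a real submodular flow $y$ with $|c(e)y(e)-\kappa(z)|\le\tau$ on all edges. If $c(e)>m(\Gamma+1)\tau$, then $|z(e)-y(e)|<1/m$, and we put $l(e):=u(e):=z(e)$. On the other edges, put $l(e):=\lfloor y(e)\rfloor$ and $u(e):=\lceil y(e)\rceil$. For every $X\subseteq V$,
$$\varrho_l(X)-\delta_u(X)<\partial_y(X)+1\le b(X)+1.$$
Both ends of this inequality are integers, so (1) holds. Theorem 2.2 provides an integral submodular flow whose weighted values are within $(m(\Gamma+1)+1)\tau$ of $\kappa(z)$. Its spread is $\mathcal O(m^5\gamma^6)\tau$.

The last statement follows from Theorem 2.4. ∎

## 6 Conclusions

Weights and integrality are separately tractable in the Balanced Submodular Flow Problem, but together they make it a lattice problem. Unless NP = coNP, the exponent at which approximation ceases to be NP-hard is exactly $1$ for submodular flows and $1/2$ for network flows. Larger polynomial factors are as hard as the corresponding factors for CVP, and no harder.

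Two finer questions remain open. One is the status of sublinear factors of the form $m^{1-o(1)}$. The other is whether the guarantee $\mathcal O(m+\gamma)$ can be reached in time polynomial in $\log\gamma$.

## Appendix

### A Close Lattice Points with One Exact Coordinate Bound

*Proof of Lemma 5.1.* Let $v^0$ be the answer of the oracle for $(L,t)$. If $\|v^0-t\|>\gamma$, then $\operatorname{dist}(t,L)>1$. Otherwise every $v^*\in L$ with $\|v^*-t\|\le1$ satisfies $\|v^*-v^0\|\le2\gamma$.

**Step 1. The span of the short vectors.** We construct a subspace $S$ that is spanned by lattice vectors of norm at most $2\gamma^2$ and contains all lattice vectors of norm at most $2\gamma$. The method is that of Micciancio [15].

Start with $S=\{0\}$. Given $S$ of dimension $s$, compute a basis $a^1,\dots,a^k$ of $L$ whose first $s$ members generate $L\cap S$. For $i>s$ and $p\ge0$, let $L_{i,p}$ be the lattice obtained by replacing $a^i$ with $2^{p+1}a^i$. The coset $2^pa^i+L_{i,p}$ consists of the vectors whose $i$-th coefficient is an odd multiple of $2^p$. Hence the union of these cosets is $L\setminus S$.

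By Cramer's rule, only polynomially bounded values of $p$ can occur for vectors of norm at most $2\gamma$. Use the oracle to approximate the shortest vector in each of the corresponding cosets. If a vector of norm at most $2\gamma^2$ is found, add it to the generators of $S$ and repeat. Otherwise $S$ has the required property. There are at most $k$ enlargements.

From the independent vectors found, one can compute a basis $y^1,\dots,y^s$ of $L\cap S$ in which $y^i$ is a combination of the first $i$ of them with coefficients in $[-1,1]$. This is the usual triangular construction [16, Lemma 7.1]. All basis vectors have norm at most $N:=2k\gamma^2$.

**Step 2. Reducing the first coordinates.** Call the absolute value of the first coordinate the *height* of a vector. While at least two basis vectors have height greater than $1$, perform the following round. Order the basis by height, and let $H\ge H'$ be the two largest heights. Subtract an integer multiple of the second vector from each of the others, so that their heights become at most $H'/2$.

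The multipliers are at most $H/H'+1/2$ in absolute value. Thus the largest norm grows by a factor of at most $H/H'+3/2$. After the round, the largest height is $H'$ and all others are at most $H'/2$. From the second round on we therefore have $H/H'\ge2$, and the growth factor is at most $(H/H')^2$. In the first round it is at most $3(H/H')^2$.

The product of the ratios $H/H'$ telescopes and is at most $N$. Hence there are at most $1+\log_2N$ rounds, and the final norms are at most $3N^3$. After reordering and changing signs, we may assume that the first coordinates of $y^2,\dots,y^s$ lie in $[0,1]$.

**Step 3. Rounding.** If $s=0$, then $v^0$ is the only possible lattice point within distance $1$ of $t$, and we check it. Otherwise we look for $\lambda\in\mathbb Z\times\mathbb R^{s-1}$ with
$$\Bigl\|v^0+\sum_{i=1}^s\lambda_iy^i-t\Bigr\|\le1.$$
Two linear programs determine the range of $\lambda_1$ over the real solutions, so this takes polynomial time. By Step 1, every lattice point within distance $1$ of $t$ lies in $v^0+(L\cap S)$. Thus, if there is no such $\lambda$, then $\operatorname{dist}(t,L)>1$.

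Suppose that $\lambda$ exists. Rounding $\lambda_2,\dots,\lambda_s$ down gives a lattice point with first coordinate at most $t_1+1$. Rounding them up gives one with first coordinate at least $t_1-1$. Pass from the former to the latter one coefficient at a time. Each step increases the first coordinate by at most $1$, so some point $v$ on the way has $|v_1-t_1|\le1$. This point also satisfies
$$\|v-t\|\le1+3(k-1)N^3\le3kN^3=24k^4\gamma^6.\qquad∎$$
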